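# Dissipative Artefacts of Anisotropic Diffusion Stencils: Exact Accuracy Horizons, Absence of Locking, and an Order Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly anisotropic diffusion should smooth along curves without blurring across them, but finite difference schemes leak in the transversal direction. We determine exactly when this leakage destroys convergence for the $\delta$-stencils of Schrader, Weickert, and Krause, applied to diffusion along the level lines of a smooth function. For grid size $h$, all but one of these stencils fail at times or anisotropies of order $h^{-2}$. The exception is the symmetric scheme of Günter et al. It lasts precisely until $h^{-p}$, where $p\in\{4,8,12,\dots,\infty\}$ is determined by the closed level lines. Generic closed lines give $p=4$, while open or mirror symmetric ones give $p=\infty$. For almost every rotation of any smooth direction field, the scheme even converges uniformly over all times and all anisotropies. Finally, we prove that on generic closed lines no stable, symmetric, second-order $3\times3$ stencil with smooth weights gets past $h^{-4}$.

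## 1 Introduction

Coherence-enhancing image filters [18] and heat conduction in magnetised plasmas [8] share a numerical difficulty. The diffusivity along a family of curves exceeds the one across it by many orders of magnitude, and the curves are not aligned with the grid. A small discretisation error in the strong direction can then overwhelm the weak one. This effect is known as dissipative artefact, numerical pollution, or locking. Consistency and stability do not predict it. Experiments show enormous differences between stable second-order stencils, and one of them appears to be immune in some tests but not in others. Our aim is to explain these observations and to find the limits of what a $3\times3$ stencil can achieve.

**Our Contributions.** We consider diffusivity $1$ along the level lines of a smooth function and diffusivity $\varepsilon\in[0,1]$ across them. Extrema, saddle points, and lines that touch the boundary are allowed. We call a scheme accurate up to the *horizon* $T_h$ if, for every initial image, its error tends to zero uniformly over all times $t$ and all $\varepsilon$ with $\min(t,1/\varepsilon)\le T_h$. We obtain three results.

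First, we find the exact horizons within the $\delta$-stencil family [12], which has a main parameter $\alpha\in[0,\frac12]$. For $\alpha<\frac12$ the threshold is $h^{-2}$. For $\alpha=\frac12$, which we call the *box stencil*, it is $h^{-p}$. The exponent $p$ is computed by a recursion on the closed level lines. One explicit line integral detects the generic case $p=4$, which includes tilted ellipses. Standard benchmarks are mirror symmetric, and this forces $p=\infty$.

Second, we show that the horizon can disappear altogether. Take any smooth direction field without singularities and rotate all directions by a common angle. For almost every angle, the box stencil converges uniformly over all times and all anisotropies. For a prescribed field with open lines, or in a mirror symmetric situation, a random rotation far below the truncation error has the same effect.

Third, we prove an order barrier. On generic closed lines, no symmetric, negative semidefinite, second-order $3\times3$ stencil with smooth weights has a longer horizon than the box stencil. This holds even if the weights are tailored to the entire field. We also identify the remaining artefact as a sixth-order diffusion across the lines.

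**Related Work.** The $\delta$-stencils [12] comprise the family of Weickert et al. [19], where experiments show that $\alpha\approx\frac12$ reduces dissipativity. The theory in both papers concerns stability. In plasma physics, the box stencil is the symmetric scheme of Günter et al. [8]. They observed errors that hardly depend on the anisotropy; see also [13]. Van Es et al. [5, 6] found experimentally that this property can be lost on closed field lines. We are not aware of a proof of either behaviour for general curved fields.

Babuška and Suri [1] developed a general theory of locking. The principle that robustness depends on the approximation of the limit solutions is theirs. Havu and Pitkäranta [9] analysed a reduced bilinear element for a constant direction. Other approaches use larger stencils [2, 7] or reformulate the equation [3, 11, 16]. They do not address the limits of compact stencils.

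We borrow several tools. Lemma 2 is an instance of Mosco convergence [10]. Our recursion and its parity argument follow classical averaging for reversible systems. Lemma 4 combines an area identity from discrete complex analysis (see e.g. [14]) with Wegner's idea [17] of excluding small eigenvalues by varying a parameter.

**Organisation of the Paper.** Section 2 introduces the setting and reduces accuracy to a question about steady states. Section 3 determines the horizons of the $\delta$-stencils, and Section 4 proves uniform convergence. The order barrier follows in Section 5, and Section 6 contains our conclusions.

## 2 Discretising Diffusion along Level Lines

**Continuous Model.** Let $\Omega$ be an open, axis-parallel rectangle with corners in $\mathbb Z^2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Let $\psi$ be smooth near $\overline\Omega$, with finitely many critical points in $\overline\Omega$. We study

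$$\partial_tu=\operatorname{div}(D\nabla u),\qquad D=\begin{pmatrix}a&b\\ b&c\end{pmatrix}=(1-\varepsilon)\,ee^\top+\varepsilon I,\qquad e=\frac{(-\psi_y,\psi_x)^\top}{|\nabla\psi|},$$

with reflecting boundary conditions and initial image $f\in L^2(\Omega)$. At critical points, $e$ is an arbitrary unit vector.

The solution $u_\varepsilon(t)$ is given by the semigroup of the closed form $(1-\varepsilon)\|e\cdot\nabla u\|^2+\varepsilon\|\nabla u\|^2$ on its maximal domain. Here $e\cdot\nabla u$ is a distribution on $\Omega$ without the critical points. Distributions outside $L^2$ have norm $\infty$, and we set $0\cdot\infty=\infty\cdot0=0$.

**The $\delta$-Stencil.** Let $1/h$ be an integer. The nodes $\overline\Omega\cap h\mathbb Z^2$ are the corners of square cells. We regard a grid function as constant on the pixel around each node, with pixels cut off at $\partial\Omega$. Cell functions are constant on each cell. Smooth functions are discretised by sampling. On a cell with corner values $u_{\pm\pm}$ we set

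$$\nabla_hu=\frac1{2h}\begin{pmatrix}u_{++}+u_{+-}-u_{-+}-u_{--}\\ u_{++}-u_{+-}+u_{-+}-u_{--}\end{pmatrix},\qquad Z_hu=\frac{u_{++}-u_{+-}-u_{-+}+u_{--}}{h^2},$$

and $B_hu=e\cdot\nabla_hu$. Coefficients are evaluated at the cell centres.

The $\delta$-stencil consists of 1-D diffusions with diffusivities $a-\delta$ and $c-\delta$ along the axes and $\delta\pm b$ along the diagonals. Collecting their energies cell by cell gives

$$-\langle A_hu,u\rangle=(1-\varepsilon)\|B_hu\|^2+\varepsilon\|\nabla_hu\|^2+h^2\|\sqrt\mu\,Z_hu\|^2,\qquad \mu=\frac{a+c-2\delta}4. \tag{1}$$

We use (1) as the definition of the self-adjoint operator $A_h$, which also fixes the boundary treatment. As in [12], we take $\delta=\alpha(a+c)+\gamma(1-2\alpha)|b|$ with $\alpha\in[0,\frac12]$ and $|\gamma|\le1$. Then

$$\mu=\tfrac14(1-2\alpha)(a+c-2\gamma|b|)\in[0,1-2\alpha].$$

The **box stencil** is the case $\alpha=\frac12$, where $\mu=0$.

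Let $\Pi_h$ be the orthogonal projection onto grid functions. The explicit scheme is

$$u^0=\Pi_hf,\qquad u^{k+1}=(I+\tau A_h)\,u^k .$$

We always assume $0<\tau\le h^2$ and the stability condition $\tau\rho(A_h)\le2$, where $\rho$ is the spectral norm. For the box stencil, $\tau\le h^2/2$ suffices.

**Definition 1 (Accuracy Horizon).** Let $T_h\in[1,\infty]$. A scheme is *accurate up to* $T_h$ if for every $f\in L^2(\Omega)$,

$$\sup\Big\{\|u^k-u_\varepsilon(k\tau)\|\;:\;\varepsilon\in[0,1],\ k\ge0,\ \min(k\tau,1/\varepsilon)\le T_h\Big\}\to0\qquad(h\to0).$$

It is *locking-free* if this holds with $T_h=\infty$.

Thus, a horizon covers all anisotropies until time $T_h$, and all times for anisotropies up to $T_h$.

**Bands and Steps.** We call a value *irregular* if $\psi$ attains it at a critical point, at a corner of $\Omega$, or at a critical point of its restriction to a side. By Sard's theorem, these values form a compact null set.

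Let $J$ be a compact interval of regular values with nonempty interior. Then $\psi^{-1}(J)\cap\overline\Omega$ has finitely many components, which we call *bands*. Each band is diffeomorphic to $J\times[0,1]$ or to $J\times S^1$, with $\psi$ as first coordinate. Accordingly, we speak of an *open* or a *closed* band. Closed bands do not meet $\partial\Omega$.

A *step* is a smooth function $f$ on $\overline\Omega$ such that $f=F(\psi)$ on one band, with $F'\in C_c^\infty(\operatorname{int}J)$, and $\nabla f=0$ elsewhere. Every such $F$ defines a step, since the prescribed gradient is curl-free and $\overline\Omega$ is convex. Let $\mathcal S$ be the span of all steps and constants. Its elements are steady states for $\varepsilon=0$.

**Lemma 1 (Density).**

(a) *$C^\infty(\overline\Omega)$ is dense in $\{u\in L^2: e\cdot\nabla u\in L^2\}$ for the graph norm.*

(b) *$\mathcal S$ is dense in $\{u\in L^2: e\cdot\nabla u=0\}$ for the $L^2$ norm.*

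(c) *$\mathcal S$ is dense in $\{u\in H^1: e\cdot\nabla u=0\}$ for the $H^1$ norm.*

*Proof.* Choose smooth functions $0\le\chi_n\le1$ that have compact support in the set of regular values and tend to $1$ there. Since $\nabla\psi\ne0$ almost everywhere, $\chi_n(\psi)\to1$ almost everywhere. Multiplication by $\chi_n(\psi)$ commutes with $e\cdot\nabla$. For (a) and (b), we may therefore assume that $u$ lives on one band and vanishes for $\psi$ near $\partial J$.

In product coordinates, $e\cdot\nabla$ is a nonvanishing smooth multiple of the derivative in the second variable. Thus, (a) follows from the density of smooth functions in $L^2(J;H^1)$. In (b) we have $u=F(\psi)$, and we approximate $F$ by functions in $C_c^\infty(\operatorname{int}J)$.

In (c), the field $\chi_n(\psi)\nabla u$ tends to $\nabla u$ in $L^2$. It is a finite sum of fields $(\chi_nF')(\psi)\nabla\psi$ on bands, with $F'\in L^2(J)$. Mollifying $\chi_nF'$ turns them into gradients of steps. Poincaré's inequality completes the proof. ∎

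**Two Criteria.** The next two lemmas show that accuracy is decided by the fate of the steps. In the first one we allow the scheme to use the field $e$ rotated by an angle $\theta_h\to0$. The exact solution always refers to $e$ itself.

**Lemma 2 (Sufficient Criterion).** *Assume that for every $f\in\mathcal S$ there are grid functions $U_h$ with $U_h\to f$ and $\nabla_hU_h\to\nabla f$ in $L^2$, and*

$$T_h\big(\|B_hU_h\|^2+(1-2\alpha)\,h^2\|Z_hU_h\|^2\big)\to0 .$$

*Then the $\delta$-stencil is accurate up to $T_h$.*

*Proof.* We first remove the time discretisation. For $x\in[0,2]$ and $k\ge0$ we have $|(1-x)^k-\exp(-kx)|\le2\sqrt x$. This is clear for $x\ge1$. For $x\le1$, the left hand side is at most $\frac12kx^2\exp(-(k-1)x)\le\frac x2$. Hence,

$$\|(I+\tau A_h)^kv-\exp(k\tau A_h)v\|^2\le-4\tau\langle A_hv,v\rangle .$$

For smooth $v$ this tends to zero uniformly in $k$ and $\varepsilon$. Both evolutions are contractions, so it suffices to study $\exp(tA_h)\Pi_hf$.

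Consider any sequence $h\to0$, and any $t_h,\varepsilon_h$ with $\min(t_h,1/\varepsilon_h)\le T_h$. Along a subsequence,

$$P_h:=t_h(1-\varepsilon_h)\to P,\qquad Q_h:=t_h\varepsilon_h\to Q\qquad\text{in }[0,\infty].$$

Let $\mathcal E(v)=P\|e\cdot\nabla v\|^2+Q\|\nabla v\|^2$. Let $\mathcal E_h(v)=-t_h\langle A_hv,v\rangle$ for grid functions, and $\mathcal E_h=\infty$ on the rest of $L^2$. We need two facts.

(i) *If $v_h\rightharpoonup v$ weakly, then $\mathcal E(v)\le\liminf\mathcal E_h(v_h)$.* Summation by parts shows that $\nabla_hv_h\to\nabla v$ as distributions on $\Omega$. Likewise, $B_hv_h\to e\cdot\nabla v$ away from the critical points. Now use (1) and the weak lower semicontinuity of the norm.

(ii) *There is a subset of $\{\mathcal E<\infty\}$, dense for $\|\cdot\|^2+\mathcal E$, whose elements $v$ admit $v_h\to v$ with $\mathcal E_h(v_h)\to\mathcal E(v)$.* For $Q=\infty$ only constants occur. For $P,Q<\infty$ we sample $v\in C^\infty(\overline\Omega)$, and we use Lemma 1(a) if $Q=0$. For $P=\infty$ and $Q<\infty$, the set $\mathcal S$ is dense by Lemma 1(b,c). In this case $t_h\le\max(1,Q_h)\,T_h$, so we can take $v_h=U_h$.

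Let $R_hf=(I-t_hA_h)^{-1}\Pi_hf$. This function minimises $\|v-f\|^2+\mathcal E_h(v)$. Let $Rf$ be the unique minimiser of $\|v-f\|^2+\mathcal E(v)$. By (i) and (ii), the minimal values converge and $R_hf\rightharpoonup Rf$. Both summands are lower semicontinuous along this sequence, so each of them converges. Thus, $R_hf\to Rf$ strongly.

The operators $R_h$ and $R$ are self-adjoint with spectrum in $[0,1]$. Polynomial approximation gives $g(R_h)f\to g(R)f$ for every continuous $g$. With $g(r)=\exp(1-1/r)$ and $g(0)=0$, we obtain $\exp(t_hA_h)\Pi_hf\to g(R)f$.

The functionals $P_h\|e\cdot\nabla v\|^2+Q_h\|\nabla v\|^2$ also satisfy (i) and (ii), with $v_h=v$. Therefore, $u_{\varepsilon_h}(t_h)$ has the same limit $g(R)f$. Hence, every sequence has a subsequence along which the error tends to zero. ∎

**Lemma 3 (Necessary Criterion).** *Let $\varepsilon=0$. Assume that an explicit scheme with an arbitrary matrix $A_h$ is accurate up to $T_h$, and that $T_h\ge c_0h^{-q}$ along a sequence $h\to0$, where $c_0,q>0$. Along this sequence, every $f\in\mathcal S$ is the $L^2$ limit of grid functions $v_h$ with $\|A_hv_h\|=o(h^q)$.*

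*Proof.* Let $\ell=\lfloor c_0h^{-q}/\tau\rfloor$ and $v_h=\frac1\ell\sum_{k<\ell}u^k$. Since $f$ is a steady state, $u^k\to f$ uniformly for $k\le\ell$. Hence, $v_h\to f$ and $A_hv_h=(u^\ell-u^0)/(\ell\tau)=o(h^q)$. ∎

## 3 Dissipation Theory for the $\delta$-Stencil

We begin with the members of the family that penalise the mixed difference.

**Theorem 1 (Horizon for $\alpha<\frac12$).** *Let $\alpha<\frac12$, and let $e$ be neither axial nor diagonal at some noncritical point. Then the $\delta$-stencil is accurate up to $T_h$ if and only if $T_hh^2\to0$.*

*Proof.* For $f\in\mathcal S$ we have $B_hf=O(h^2)$ and $Z_hf=O(1)$. Lemma 2 with $U_h=f$ gives sufficiency.

For necessity, choose an interior point $x_0$ of a band where $e$ is neither axial nor diagonal. For $\varepsilon=0$, the coefficient $\mu=\frac14(1-2\alpha)(1-2\gamma|e_1e_2|)$ is bounded away from zero near $x_0$. Assume that the scheme is accurate although $T_hh^2\not\to0$. Lemma 3 and (1) give $Z_hv_h\to0$ in $L^2$ near $x_0$. Thus, $f_{xy}(x_0)=0$ for every step. However, a step with $F'=0$ and $F''=1$ at $\psi(x_0)$ has $f_{xy}(x_0)=\psi_x\psi_y\ne0$. ∎

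**Correctors for the Box Stencil.** For smooth functions, Taylor expansion gives

$$B_h\sim\sum_{j\ge0}h^{2j}B_j,\qquad B_0=e\cdot\nabla=\partial_s,\qquad B_1=\frac{e_1(\partial_x^3+3\partial_x\partial_y^2)+e_2(\partial_y^3+3\partial_x^2\partial_y)}{24}, \tag{2}$$

where $s$ is the arc length along the level lines. On a band, we try to correct $w_0=F(\psi)$ such that $B_h\sum_jh^{2j}w_j$ vanishes to high order. This requires

$$\partial_sw_j=-r_j,\qquad r_j:=\sum_{i=1}^jB_iw_{j-i}\qquad(j\ge1). \tag{3}$$

On an open band, we solve (3) by integrating from one end of the lines. On a closed band, the obstruction is the integral over the level lines,

$$L_jF:=\oint r_j\,ds .$$

If $L_jF=0$ for all $F$, we take the solution with $\oint w_j\,ds=0$ and continue.

By induction, $r_j$ and $w_j$ are finite sums of terms $c_l(x)F^{(l)}(\psi)$ with smooth $c_l$ and $l\ge1$. In particular, $L_j$ is an ordinary differential operator on $J$ without a term of order zero.

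The *index* of a closed band is the first $j$ with $L_j\ne0$. It is $\infty$ if there is no such $j$, and open bands have index $\infty$ as well. We define

$$p:=4\cdot(\text{smallest index of a band})\in\{4,8,12,\dots,\infty\}.$$

**Theorem 2 (Horizon of the Box Stencil).** *If $p<\infty$, the box stencil is accurate up to $T_h$ if and only if $T_hh^p\to0$. If $p=\infty$, it is accurate up to $h^{-q}$ for every $q>0$.*

*Proof.* Let $n\ge1$ be an integer with $4n\le p$, and let $f$ be a step. Its correctors $w_1,\dots,w_{n-1}$ exist. They vanish for $\psi$ outside $\operatorname{supp}F'$, so they extend smoothly by zero. By (2) and (3),

$$U_h=f+\sum_{j=1}^{n-1}h^{2j}w_j\qquad\text{satisfies}\qquad\|B_hU_h\|\le Ch^{2n}. \tag{4}$$

Linearity and Lemma 2 give both positive statements.

For the converse, let $p=4n$ and take a closed band of index $n$. We construct a flux that is almost annihilated by the adjoint $B_h^*$. For smooth functions with compact support inside the band, we have $B_h^*\sim\sum_jh^{2j}B_j^*$ with the formal adjoints $B_j^*$. Since $|\nabla\psi|\,e$ is divergence-free,

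$$B_0^*\sigma=-|\nabla\psi|\;\partial_s\big(\sigma/|\nabla\psi|\big).$$

The area element is $ds\,d\psi/|\nabla\psi|$. Within this class of functions, we conclude that

$$B_0^*\sigma=r\ \text{ is solvable}\iff r\ \text{ is orthogonal to all functions of }\psi. \tag{5}$$

Start with $\sigma_0=|\nabla\psi|\,\Phi(\psi)$, where $\Phi\in C_c^\infty(\operatorname{int}J)$. Then $B_0^*\sigma_0=0$. Let $1\le j\le n$, and assume that we have found $\sigma_1,\dots,\sigma_{j-1}$ with

$$B_0^*\sigma_l=-r_l^*,\qquad r_l^*:=\sum_{i=1}^lB_i^*\sigma_{l-i}.$$

Consider the sum of $\langle\sigma_l,B_iw_m\rangle$ over all $i+l+m=j$ with $l,m<j$. For each fixed $l\ge1$, the terms cancel by (3). For each fixed $m\ge1$, they cancel by the equations for the $\sigma_l$. Evaluating the sum in both ways gives

$$\langle r_j^*,F(\psi)\rangle=\langle\sigma_0,r_j\rangle=\int_J\Phi\,L_jF\,d\psi . \tag{6}$$

For $j<n$ this vanishes for all $F$, so $\sigma_j$ exists by (5). Hence, $\sigma_h=\sum_{j<n}h^{2j}\sigma_j$ satisfies

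$$B_h^*\sigma_h=h^{2n}r_n^*+O(h^{2n+2})$$

at the nodes.

Now assume that the scheme is accurate although $T_hh^p\not\to0$. For a step $f$ on our band, Lemma 3 provides $v_h\to f$ with $\|B_hv_h\|^2=-\langle A_hv_h,v_h\rangle=o(h^{4n})$. With (6) we obtain

$$0=\lim h^{-2n}\langle B_hv_h,\sigma_h\rangle=\lim h^{-2n}\langle v_h,B_h^*\sigma_h\rangle=\int_J\Phi\,L_nF\,d\psi .$$

The function $\Phi$ is arbitrary, and any finite set of derivatives of $F$ can be prescribed at any interior point of $J$. Thus, $L_n=0$, which is a contradiction. ∎

The exponent can often be read off directly. For a closed level line $\Gamma$ in a band, let

$$K(\Gamma):=\oint_\Gamma\frac{\psi_x\psi_y\,(\psi_x^2-\psi_y^2)}{|\nabla\psi|}\,ds .$$

**Corollary 1 (Geometry of the Exponent).**

(a) *If $K(\Gamma)\ne0$ for some $\Gamma$, then $p=4$.*

(b) *Assume that each closed band has a horizontal, vertical, or diagonal axis about which all its level lines are mirror symmetric. Then $p=\infty$. This includes the case without closed bands.*

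*Proof.* By (2), the coefficient of $F'''$ in $B_1F(\psi)$ is

$$\frac{-\psi_y(\psi_x^3+3\psi_x\psi_y^2)+\psi_x(\psi_y^3+3\psi_x^2\psi_y)}{24\,|\nabla\psi|}=\frac{\psi_x\psi_y(\psi_x^2-\psi_y^2)}{12\,|\nabla\psi|}.$$

This proves (a), since

$$L_1F=\tfrac1{12}K\,F'''+\text{terms with }F''\text{ and }F'. \tag{7}$$

In (b), the reflection is a symmetry of the difference formula $\nabla_h$, and thus of each term of its Taylor expansion. It also reverses the orientation of the level lines. Hence, every $B_j$ maps even functions to odd ones and vice versa.

The function $w_0$ is even. If $w_0,\dots,w_{j-1}$ are even, then $r_j$ is odd, so $L_j=0$. The mirror image of $w_j$ solves the same normalised equation (3) as $w_j$. Thus, $w_j$ is even, and the induction continues. ∎

The symmetry axis need not contain grid points. Two situations deserve attention:

1. For **concentric circles**, and for the field of the **plasma benchmark** [15], $\psi=\cos\frac{\pi x}2\cos\frac{\pi y}2$ on $(-1,1)^2$, we have $p=\infty$. Such tests cannot reveal the generic behaviour of the box stencil.

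2. For **ellipses**, let $\psi=\frac12x^\top Mx$, where $M$ has eigenvalues $m_1,m_2>0$ and its first axis has angle $\beta$. On a level line we can write
$$z:=\psi_x+\mathrm i\psi_y=\sqrt{2\psi}\,\exp(\mathrm i\beta)\,(\sqrt{m_1}\cos\vartheta+\mathrm i\sqrt{m_2}\sin\vartheta),\qquad\frac{ds}{|\nabla\psi|}=\frac{d\vartheta}{\sqrt{m_1m_2}}.$$
The numerator in $K$ is $\frac14\operatorname{Im}z^4$. This gives
$$K=\frac{3\pi\,\psi^2\,(m_1-m_2)^2\sin4\beta}{4\sqrt{m_1m_2}}=\frac{3\pi\,\psi^2\,M_{12}(M_{11}-M_{22})}{\sqrt{\det M}}.$$
Thus, noncircular ellipses have $p=\infty$ if their tilt is a multiple of $45^\circ$, and $p=4$ otherwise. By rescaling, the same formula gives the leading term of $|K|$ near any nondegenerate interior extremum. A single such extremum with $\psi_{xy}(\psi_{xx}-\psi_{yy})\ne0$ therefore implies $p=4$. In this sense, $p=4$ is generic for closed lines.

## 4 Removing the Horizon by Rotation

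Even for $p=\infty$, Theorem 2 does not cover all times on a fixed grid. For this we need exact discrete steady states, so we must remove the residual in (4). The equation $B_hz=r$ is a transport scheme without dissipation, and a uniform stability estimate is not available. However, the residual is smaller than any power of $h$, so a polynomial bound is enough. We now show that such a bound holds for most rotations of an arbitrary field.

Let $e^\perp=(-e_2,e_1)^\top$, $e_\theta=\cos\theta\,e+\sin\theta\,e^\perp$, and $B_h^\theta=e_\theta\cdot\nabla_h$.

**Lemma 4 (Solvability for Most Angles).** *Assign an arbitrary unit vector $e$ to each cell, and let $0<\eta<1$. There is a set of measure at most $\pi|\Omega|\,\eta\,h^{-2}$ such that the following holds for all $\theta\in[0,\pi]$ outside it. For every cell function $r$, the equation $B_h^\theta z=r$ has a solution with*

$$\|\nabla_hz\|\le\eta^{-1}\|r\|,\qquad\|z\|\le C_\Omega\,h^{-2}\eta^{-1}\|r\| .$$

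*Proof.* Let the grid have $N=n_1n_2=|\Omega|h^{-2}$ cells, and colour its nodes like a chessboard. Consider the grid functions that vanish at the $n_1+n_2$ black boundary nodes. They form a space of dimension

$$(n_1+1)(n_2+1)-n_1-n_2=N+1.$$

The gradient $\nabla_h$ records the two diagonal differences of each cell. Its kernel within this space therefore consists of the multiples of the indicator function of the white nodes. Hence,

$$\Lambda:=\big\{(e\cdot\nabla_hu,\;e^\perp\cdot\nabla_hu)\big\}\subset\mathbb R^N\times\mathbb R^N,$$

with $u$ ranging over this space, has dimension $N$.

Interpolate two such functions $u,v$ bilinearly. On each cell, $\det(\nabla u,\nabla v)$ is affine, so its mean is $\det(\nabla_hu,\nabla_hv)$. Stokes' theorem gives

$$h^2\sum_{\text{cells}}\det(\nabla_hu,\nabla_hv)=\frac12\oint_{\partial\Omega}(u\,dv-v\,du)=0 . \tag{8}$$

Indeed, a boundary edge from $x$ to $x'$ contributes $\frac12(u(x)v(x')-u(x')v(x))$, and one of its endpoints is black.

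Write an orthonormal basis of $\Lambda$ as the columns of $\binom XY$ with $X,Y\in\mathbb R^{N\times N}$. Then $X^\top X+Y^\top Y=I$, and (8) says that $X^\top Y=Y^\top X$. Thus, $H=X+\mathrm iY$ is unitary. In this basis, the map $\nabla_hu\mapsto B_h^\theta u$ has the matrix

$$X\cos\theta+Y\sin\theta=\tfrac12\exp(-\mathrm i\theta)\,\overline H\,\big(H^\top H+\exp(2\mathrm i\theta)I\big).$$

Let $\exp(2\mathrm i\theta_j)$ be the eigenvalues of the unitary matrix $H^\top H$. Then the singular values of our map are $|\cos(\theta-\theta_j)|$. Each of them is smaller than $\eta$ only on a subset of $[0,\pi]$ of measure $2\arcsin\eta\le\pi\eta$. Outside the union of these $N$ sets, we obtain a solution with the first bound.

For the second bound, subtract a constant on the white nodes such that $z$ vanishes at one node of each colour. Every node is linked to one of these two by at most $C_\Omega h^{-2}$ diagonals. Along each diagonal, $z$ changes by at most $\sqrt2\,\|\nabla_hz\|$. ∎

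**Theorem 3 (Absence of Locking).** *Fix an integer $m\ge1$.*

(a) *Let $e$ be any smooth unit vector field near $\overline\Omega$. For almost every $\theta$, the unmodified box stencil for diffusion along $e_\theta$ is locking-free.*

(b) *Let $\psi$ have no closed bands. For almost every $\kappa\in[0,1]$, the box stencil with directions rotated by $\kappa h^{2m}$ is locking-free for the unrotated problem.*

(c) *Let $\Omega$ and $\psi$ be symmetric under $y\mapsto-y$, and let $\psi$ have no closed bands within the upper half of $\Omega$. Then (b) holds for all symmetric images $f$, with the angle $\kappa h^{2m}\operatorname{sgn}y$.*

*Proof.* We start with (b) and apply Lemma 4 with $\eta=h^{2m+4}$. The values of $\kappa$ for which $\theta=\kappa h^{2m}$ is exceptional have measure at most $\pi|\Omega|h^2$. This is summable over $h=1,\frac12,\frac13,\dots$ By the Borel–Cantelli lemma, almost every $\kappa$ is exceptional for only finitely many $h$. Fix such a $\kappa$.

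The operator $B_h^\theta$ has an expansion in powers of $h^2$ as in (2). Its leading term is again $B_0$, and all its terms annihilate constants. Since all bands are open, the corresponding recursion (3) is always solvable. For $f\in\mathcal S$ we thus obtain $U_h$ as in (4), and we choose $n=m+4$. Lemma 4 provides $z_h$ with $B_h^\theta z_h=B_h^\theta U_h$ and

$$\|z_h\|+\|\nabla_hz_h\|\le Ch^{2n-2m-6}=Ch^2 .$$

Let $f_h$ denote the samples of $f$. For small $h$, the function $\widetilde U_h=U_h-z_h$ satisfies

$$B_h^\theta\widetilde U_h=0,\qquad\|\widetilde U_h-f_h\|+\|\nabla_h(\widetilde U_h-f_h)\|\le Ch^2. \tag{9}$$

Lemma 2 with $T_h=\infty$ proves (b).

For (a), we first check that each $e_\theta$ belongs to our setting. Take a slightly larger closed rectangle. The field has no zeros there, so by the Poincaré–Bendixson theorem no complete orbit stays inside. On a compact set with this property, $e_\theta\cdot\nabla\lambda=g$ has a smooth solution for every smooth $g$ [4, Theorem 6.4.1]. For $g=-\operatorname{div}e_\theta$, the field $\exp(\lambda)\,e_\theta$ is divergence-free. Hence, it equals $(-\psi_y,\psi_x)^\top$ for a function $\psi$ without critical points or closed bands.

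Now apply Lemma 4 with $\eta=h^4$. Almost every $\theta$ is exceptional for only finitely many $h$. For such $\theta$, we use (4) for the field $e_\theta$ with $n=4$, and we obtain (9) as before.

In (c), the exact and the rotated tensor fields are both mirror symmetric, if $e$ is chosen symmetrically at critical points. Hence, symmetric images stay symmetric. Their squared norms and energies are twice those of their restrictions to the upper half. Moreover, symmetric extension preserves finite energy; for $\varepsilon=0$ this follows from Lemma 1(a). Both evolutions therefore restrict to the corresponding evolutions on the upper half, where (b) applies. ∎

Part (c) covers the circles and the plasma benchmark field from Section 3.

Experiments usually measure pollution with a solution that is constant along the lines. Any $f\in\mathcal S$ is such a solution: it satisfies $f-\varepsilon^{-1}\operatorname{div}(D\nabla f)=f-\Delta f$ for all $\varepsilon>0$. For these tests we obtain the full order of convergence. We write $A_{h,\varepsilon}$ to display the dependence on $\varepsilon$.

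**Corollary 2 (Uniform Second Order).** *In the situations of Theorem 3, let $f\in\mathcal S$, with $f$ symmetric in case (c). For small $h$, the following bounds hold with $C$ independent of $h$, $k$, and $\varepsilon$.*

(a) *For $\varepsilon=0$ and $u^0=f_h$, we have $\|u^k-f_h\|\le Ch^2$ for all $k$.*

(b) *For $0<\varepsilon\le1$, the solution of $(I-\varepsilon^{-1}A_{h,\varepsilon})v=(I-A_{h,1})f_h$ satisfies*

$$\|v-f_h\|+\|\nabla_h(v-f_h)\|\le Ch^2 .$$

*Proof.* In (a), the scheme is a contraction that fixes the function $\widetilde U_h$ from (9). In (b), $v$ minimises

$$(\varepsilon^{-1}-1)\|B_h^\theta v\|^2+\|\nabla_h(v-f_h)\|^2+\|v-f_h\|^2,$$

and we compare it with $\widetilde U_h$. ∎

## 5 An Order Barrier for $3\times3$ Stencils

The obstruction $K$ is only one number per level line, whereas the stencil weights can be changed at every point. One may therefore hope to cancel it by a better design. We now show that this is impossible with smooth weights.

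**General Stencils.** Let $\varepsilon=0$ and fix a closed band. Near this band, every symmetric $3\times3$ stencil that annihilates constants can be written as

$$A_hu(x)=\frac1{h^2}\sum_v\sum_\pm\omega_v\big(x\pm\tfrac h2v,\,h\big)\,\big(u(x\pm hv)-u(x)\big), \tag{10}$$

where $v$ runs through $(1,0)$, $(0,1)$, $(1,1)$, and $(-1,1)$.

We say that the weights are *smooth* if each $\omega_v$ is smooth in $(x,h)$ up to $h=0$. They may have any sign, and they may depend on $\psi$ in an arbitrary nonlocal way. Second-order consistency means that $A_hu=\operatorname{div}(ee^\top\nabla u)+O(h^2)$ near the band for all smooth $u$.

**Theorem 4 (Order Barrier).** *Let $K\not\equiv0$ on a closed band. Let $A_h$ be a self-adjoint, negative semidefinite $3\times3$ stencil. Near the band, assume that it has the form (10) with smooth weights and is second-order consistent. If its explicit scheme is accurate up to $T_h$, even for $\varepsilon=0$ alone, then $T_hh^4\to0$.*

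*Proof.* Assume that the scheme is accurate and $T_hh^4\not\to0$. We derive two identities from this assumption and test them with rapidly oscillating profiles.

*Step 1: Comparison with the box stencil.* The box stencil $-B_h^*B_h$ also has the form (10) with smooth weights. Thus, $A_h\sim A_0+h^2A_2+h^3A_3+h^4A_4+\dots$ with $A_0=-B_0^*B_0$ and

$$A_2=-B_0^*B_1-B_1^*B_0+N_2,\qquad A_4=-B_0^*B_2-B_1^*B_1-B_2^*B_0+N_4 .$$

The operators $N_j$ come from the difference of the two stencils. They are real and formally symmetric.

Let $d_v(x)$ be the difference of the weights at $h=0$. Consistency forces $\sum_vd_v\,vv^\top=0$. Hence, there is a smooth function $\mu$ such that $d_v=2\mu$ on the axes and $d_v=-\mu$ on the diagonals. The principal parts of $N_2$ and $N_4$ are

$$\tfrac1{12}\sum_vd_v(v\cdot\nabla)^4=-\mu\,\partial_x^2\partial_y^2,\qquad\tfrac1{360}\sum_vd_v(v\cdot\nabla)^6=-\tfrac{\mu}{12}\,\partial_x^2\partial_y^2\Delta . \tag{11}$$

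A real symmetric differential operator cannot have odd order. Therefore,

$$N_2=-\partial_{xy}\,\mu\,\partial_{xy}+(\text{an operator of order at most }2). \tag{12}$$

Testing $-A_h\ge0$ with localised plane waves of frequency $2\xi/h$ and letting $h\to0$ gives

$$(e_1\sin\xi_1\cos\xi_2+e_2\cos\xi_1\sin\xi_2)^2+4\mu\sin^2\xi_1\sin^2\xi_2\ge0$$

at every point of the band. The choice $(\tan\xi_1,\tan\xi_2)=(-e_2,e_1)$ annihilates the first term. This shows that

$$\mu\,\psi_x^2\psi_y^2\ge0 . \tag{13}$$

*Step 2: Consequences of accuracy.* All test functions below have compact support inside the band. The equation $A_0\varphi=r$ is solvable whenever $r$ is orthogonal to all functions of $\psi$. Indeed, we solve $B_0^*\sigma=-r$ by (5), add a term $|\nabla\psi|G(\psi)$ to achieve $\oint\sigma\,ds=0$, and solve $\partial_s\varphi=\sigma$. We normalise by $\oint\varphi\,ds=0$.

Let $\varphi_0=\Phi(\psi)$ with $\Phi\in C_c^\infty(\operatorname{int}J)$. For each step $f$ on the band, Lemma 3 provides $v_h\to f$ such that $\langle v_h,A_h\varphi_h\rangle=o(h^4)$ for every bounded family $\varphi_h$. We make three choices in turn.

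- The choice $\varphi_h=\varphi_0$ gives $\langle f,A_2\varphi_0\rangle=0$. Thus, we can solve $A_0\varphi_2=-A_2\varphi_0$.
- The choice $\varphi_h=\varphi_0+h^2\varphi_2$ gives $\langle f,A_3\varphi_0\rangle=0$. Thus, we can solve $A_0\varphi_3=-A_3\varphi_0$.
- The choice $\varphi_h=\varphi_0+h^2\varphi_2+h^3\varphi_3$ gives $\langle f,A_4\varphi_0+A_2\varphi_2\rangle=0$.

Now take $f=\varphi_0$. We have $B_0\varphi_0=0$ and $\langle\varphi_0,A_2\varphi_2\rangle=-\langle A_0\varphi_2,\varphi_2\rangle=\|B_0\varphi_2\|^2$. Hence, the first and the third relation become

$$\langle\varphi_0,N_2\varphi_0\rangle=0,\qquad\|B_1\varphi_0\|^2-\|B_0\varphi_2\|^2=\langle\varphi_0,N_4\varphi_0\rangle . \tag{14}$$

These identities no longer involve $h$, and they hold for every $\Phi$.

*Step 3: The additional terms have low order.* Take $\Phi(\psi)=\chi(\psi)\cos(\lambda\psi)$ with $\chi\in C_c^\infty(\operatorname{int}J)$, and let $\lambda\to\infty$. By (12), the first identity in (14) reads

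$$-\tfrac12\lambda^4\int\chi(\psi)^2\,\mu\,\psi_x^2\psi_y^2\,dx+o(\lambda^4)=0 .$$

Together with (13), this shows that $\mu\,\psi_x\psi_y=0$ on the band.

On the open set $\{\mu\ne0\}$ we thus have $\psi_x\psi_y=0$. There, applying $\partial_{xy}$ to a term $c(x)\Phi^{(l)}(\psi)$ produces no derivative of $\Phi$ beyond order $l+1$. Consequently, the coefficients of $\Phi'''$ and $\Phi''''$ in $N_2\varphi_0$ vanish on this set. They also vanish in the interior of $\{\mu=0\}$, and hence everywhere by continuity. By (11), the coefficient of $\Phi^{(6)}$ in $N_4\varphi_0$ vanishes as well. We obtain the uniform bounds

$$N_2\varphi_0=O(\lambda^2),\qquad N_4\varphi_0=O(\lambda^5). \tag{15}$$

*Step 4: The contradiction.* Since $B_1\varphi_0=O(\lambda^3)$, equations (14) and (15) give $\|B_0\varphi_2\|=O(\lambda^3)$. Poincaré's inequality on the level lines yields $\|\varphi_2\|=O(\lambda^3)$.

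Let $\sigma=B_1\varphi_0+B_0\varphi_2$. The equation for $\varphi_2$ says that $B_0^*\sigma=N_2\varphi_0$. Therefore,

$$\|\sigma\|^2=\|B_1\varphi_0\|^2-\|B_0\varphi_2\|^2+2\langle\sigma,B_0\varphi_2\rangle=\langle\varphi_0,N_4\varphi_0\rangle+2\langle N_2\varphi_0,\varphi_2\rangle=O(\lambda^5).$$

On the other hand, $\oint\sigma\,ds=L_1\Phi$. Let $W(\psi)=\oint|\nabla\psi|\,ds$. The Cauchy–Schwarz inequality and (7) give

$$\|\sigma\|^2\ge\int_J\frac{(L_1\Phi)^2}{W}\,d\psi=\frac{\lambda^6}{288}\int_J\frac{\chi^2K^2}{W}\,d\psi+o(\lambda^6).$$

For $\chi K\not\equiv0$, the two estimates contradict each other. ∎

By Theorem 2, the box stencil attains this barrier.

**The Artefact at the Horizon.** The test functions from the proof also show what the box stencil computes at the critical scale. Let $V(\psi)=\oint ds/|\nabla\psi|$, and let $L_1^*$ be the formal adjoint of $L_1$ in $L^2(J)$.

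**Proposition 1 (Effective Equation).** *Run the box stencil with $\varepsilon=\nu h^4$ for a fixed $\nu\ge0$, and set $u_h(T)=u^k$ with $k=\lfloor T/(\tau h^4)\rfloor$. On a closed band, every weak-$*$ limit of $u_h$ in $L^\infty((0,\infty);L^2(\Omega))$ has the form $F(T,\psi)$. In the sense of distributions,*

$$V\,\partial_TF=\nu\,(WF')'-L_1^*\big(W^{-1}L_1F\big). \tag{16}$$

*Proof.* Let $\zeta\in C_c^\infty(0,\infty)$. Summation by parts in time gives

$$-\int\zeta'\,\langle u_h,\varphi_h\rangle\,dT=h^{-4}\int\zeta\,\langle u_h,A_h\varphi_h\rangle\,dT+O(\tau\|A_h\varphi_h\|). \tag{17}$$

First take a fixed test function $\varphi_h=\varphi$ and multiply by $h^4$. This shows that the limit is orthogonal to all $A_0\varphi$. By the solvability statement in Step 2 above, it is a function of $\psi$.

Now use the operators of Step 1 with $N_2=N_4=0$. Then $A_2\varphi_0=-B_0^*B_1\varphi_0$ is orthogonal to all functions of $\psi$, so $\varphi_2$ exists. For $\varphi_h=\varphi_0+h^2\varphi_2$ we have

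$$A_h\varphi_h=h^4(A_4\varphi_0+A_2\varphi_2+\nu\Delta\varphi_0)+O(h^6).$$

From $B_0^*\sigma=0$ and $\oint\sigma\,ds=L_1\Phi$ we get $\sigma=|\nabla\psi|\,W^{-1}L_1\Phi$. For smooth $G$, it follows that

$$\langle G(\psi),A_4\varphi_0+A_2\varphi_2\rangle=-\langle B_1G(\psi),\sigma\rangle=-\int_JG\,L_1^*(W^{-1}L_1\Phi)\,d\psi .$$

Moreover, $\langle G(\psi),\Delta\varphi_0\rangle=\int_JG\,(W\Phi')'\,d\psi$ and $\langle G(\psi),\varphi_0\rangle=\int_JVG\Phi\,d\psi$. These formulas extend to $G\in L^2(J)$. Passing to the limit in (17) gives (16). ∎

The first term on the right hand side of (16) is the true diffusion across the lines. The second one is the dissipative artefact. By (7), it is a sixth-order diffusion with leading coefficient $K^2/(144\,W)$. In particular, it cannot be described by a single numerical diffusivity.

## 6 Conclusions

We have given a theory of dissipative artefacts for $3\times3$ diffusion stencils on curved structures. It explains the preference for $\alpha\approx\frac12$ in image analysis: at $\alpha=\frac12$, the accuracy horizon jumps from $h^{-2}$ to at least $h^{-4}$.

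It also reconciles the experiments with the symmetric scheme. Its independence of the anisotropy is real for open lines and for mirror symmetric configurations. In these cases it holds to every polynomial order, and without restriction after the rotations of Theorem 3. On generic closed lines it fails, and no symmetric, stable, second-order $3\times3$ stencil with smooth weights has a longer horizon. Tests of anisotropic diffusion schemes should therefore include closed curves that do not share a mirror symmetry with the stencil, such as tilted ellipses.

Our results concern fixed direction fields in two dimensions. We have not decided whether the exceptional null sets in Theorem 3 can be avoided, or whether weights that oscillate on the pixel scale can break the barrier. These questions, and direction fields that evolve with the image, remain open.
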